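\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\tk}{\widetilde{k}}
\newcommand{\tG}{\widetilde{G}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\title{The exact rate of Gaussian approximation in\\ quasi-Bayesian sequential deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Newton's recursive algorithm gives a sequential estimate of a density observed through additive noise, together with a quasi-Bayesian posterior distribution. Favaro and Fortini proved that this posterior is asymptotically Gaussian on bounded intervals, almost surely under the predictive law. We determine the speed of the approximation. For learning rates $(\alpha+n)^{-\gamma}$ with $\gamma\in(1/2,1]$, the rescaled posterior lies within $O(n^{1/2-\gamma})$ of its plug-in Gaussian process, in Wasserstein distance for the supremum norm. The bound has no logarithmic factor, and it holds for every sample size, every data set and every noise distribution. It applies in any dimension and, for Gaussian kernels, on the whole space. By computing the leading term of the posterior skewness, we show that the order cannot be improved, even at a single point. We also obtain credible bands whose level is asymptotically exact, with an explicit error rate.
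\end{abstract}

\section{Introduction}

\subsection{Background and motivations}

In density deconvolution one wants the density of a signal $X$, but records only $Y_i=X_i+Z_i$, where the noise variables $Z_i$ have a known distribution. For data that arrive in a stream, \citet{FF} model the signal density as a mixture
\[
f_G^{(X)}(x)=\int_\Theta k(x\mid\theta)G(\dd\theta),
\]
and update an estimate $G_n$ of $G$ by the recursion of \citet{SM} and \citet{NQZ}. Read as a predictive rule \citep{FP}, the recursion defines a law $P$ for the observations, under which $G_n$ has a random limit $\tG$. The conditional law of $f^{(X)}_{\tG}$ given $Y_{1:n}$ is the quasi-Bayesian posterior.

This posterior has no closed form, so inference rests on the uniform central limit theorem of \citet[Theorem~3.3]{FF}. For a suitable sequence $b_n$, it states that the conditional law of
\begin{equation}\label{eq:S}
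\mathbb S_n=b_n^{1/2}\bigl(f^{(X)}_{\tG}-f^{(X)}_{G_n}\bigr)
\end{equation}
converges $P$-a.s.\ to that of a Gaussian process, in the topology of uniform convergence on compact subsets of $\R$. The theorem gives no bound on the error. Being an almost sure statement under $P$, it also says nothing by itself about data with another origin, such as an i.i.d.\ sample. The credible bands derived from it are conservative, and the multivariate case is left open.

\subsection{Preview of our contributions}

Our main result, Theorem~\ref{th:main}, is a non-asymptotic form of the uniform central limit theorem. Take the standard learning rate $(\alpha+n)^{-\gamma}$, for which $b_n\sim(2\gamma-1)n^{2\gamma-1}$. For every $n$, every value of $Y_{1:n}$ and every $p\ge1$, the process $\mathbb S_n$ can be coupled with the plug-in Gaussian process $\mathbb G_{G_n}$ so that
\begin{equation}\label{eq:preview}
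\Bigl(E\sup_{x\in I}|\mathbb S_n(x)-\mathbb G_{G_n}(x)|^p\Bigr)^{1/p}\le K\,p\,b_n^{-1/2},
\end{equation}
where $K$ depends only on the kernel $k$ and the set $I$. For $\gamma=1$ the error is $O(n^{-1/2})$. On a bounded interval $I$, this needs only a part of the assumptions of \citet{FF}: identifiability, positivity, full support and all conditions on the noise are dropped. For sufficiently smooth and decaying kernels, \eqref{eq:preview} holds with $I=\R^d$.

Theorem~\ref{th:lower} shows that $b_n^{-1/2}$ is the exact order, for each $\gamma\in(1/2,1]$. It identifies the leading term of the third moment of $\mathbb S_n(x)$, and proves that in no nondegenerate model does this term vanish identically. Theorem~\ref{th:band} gives credible bands of posterior probability $1-\beta+O(b_n^{-1/2}\log b_n)$.

The upper bound has three ingredients. The future path of the recursion stays within Hellinger distance $O(b_n^{-1/2})$ of $G_n$, with sub-Gaussian tails. A square root of the conditional covariance of the updates is Lipschitz in that distance. Finally, a martingale whose covariances are stable in this sense can be coupled with a Gaussian vector, with an error in each direction that depends neither on the dimension nor on the spectrum of the covariance. This matters in deconvolution, where the covariance eigenvalues accumulate at zero.

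\subsection{Related work}

The closest results are those of \citet{FF} and the finite-dimensional central limit theorems of \citet{FP}. Both are qualitative. Other limit theorems for predictive, or martingale, posteriors \citep{FHW} are given by \citet{FY}, \citet{BC} and \citet{FNPRW}. \citet{XCJ} bound the error on smooth test functions in a parametric model. We know of no earlier rate, upper or lower, for the Gaussian approximation of the posterior generated by Newton's algorithm.

Wasserstein bounds for real or finite-dimensional martingales appear in \citet{Rol}, \citet{FKS} and \citet{Bon26}. The coupling of \citet[Corollary~2.2]{CMU} allows random and degenerate covariances. Combined with the estimates of our Section~\ref{sec2}, it gives an error of order $n^{-1/6}+b_n^{-1/4}$ at a single point. For independent summands, dimension-free Wasserstein bounds are due to \citet{FSWW} and \citet{Ruan}, the latter with one coupling for all spectral projections. \citet{CCKK} treat rectangles without covariance restrictions.

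Our coupling argument borrows several ideas. Lindeberg replacement in a transport distance is from \citet{Zhai}. Transport along the linear interpolation of two densities goes back to \citet{Moser}; see also \citet{Peyre}. Hermite expansions and hypercontractivity were used for Wasserstein central limit theorems by \citet{Bon20}. The weighted Lyapunov sum in \eqref{eq:tau} has the form found by \citet{Rol}.

\subsection{Organization of the paper}

Section~\ref{sec2} describes the learning process and its stability. Section~\ref{sec3} contains the Gaussian approximation and the credible bands, and Section~\ref{sec4} the lower bound. Section~\ref{sec5} lists some remaining questions. All proofs are in the Appendix.

\section{Quasi-Bayesian deconvolution in $\R^d$}\label{sec2}

\subsection{The learning process}

Let $\Theta$ be a Polish space, and let $k(x\mid\theta)$ be a jointly measurable family of Lebesgue densities on $\R^d$. The noise has an arbitrary known law $P_Z$. Write $G(h)=\int h\,\dd G$ and
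\[
\tk(y\mid\theta)=\int k(y-z\mid\theta)P_Z(\dd z),\quad
f^{(Y)}_G(y)=G\bigl(\tk(y\mid\cdot)\bigr),\quad
G(\dd\theta\mid y)=\frac{\tk(y\mid\theta)G(\dd\theta)}{f_G^{(Y)}(y)},
\]
with $G(\cdot\mid y)=G$ if the denominator is zero or infinite. We write $G(h\mid y)$ for the integral of $h$ under $G(\cdot\mid y)$. Given a probability measure $G_0$ and numbers $\alpha_m\in(0,1)$ with $\sum_m\alpha_m^2<\infty$, Newton's algorithm is
\begin{equation}\label{eq:newton}
G_m=(1-\alpha_m)G_{m-1}+\alpha_mG_{m-1}(\cdot\mid Y_m).
\end{equation}

Fix $n\ge0$ and any value of $Y_{1:n}$. Let $P_n$, with expectation $E_n$, be the law under which, for each $m>n$, $Y_m$ has conditional density $f^{(Y)}_{G_{m-1}}$ given the past. Thus $P=P_0$, and $P_n$ is a version of $P(\cdot\mid Y_{1:n})$ defined for all data. For bounded measurable $h$, the sequence $(G_m(h))_{m\ge n}$ is a $P_n$-martingale. There is a random probability measure $\tG$ such that $G_m(h)\to\tG(h)$, $P_n$-a.s., for each such $h$ \citep{FP}. We define $\mathbb S_n$ by \eqref{eq:S}, with
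\[
b_n^{-1}=r_n^2=\sum_{m>n}\alpha_m^2 .
\]
Our bounds are expressed through $\epsilon_n=r_n^{-1}\sup_{m>n}\alpha_m$ and
\begin{equation}\label{eq:tau}
\tau_n=\max\Bigl\{r_n,\ \epsilon_n,\ \frac1{r_n}\sum_{m>n}\frac{\alpha_m^3}{r_m^2+\epsilon_n^2r_n^2}\Bigr\}.
\end{equation}
We call the learning rate \emph{standard} if $\alpha_m=(\alpha+m)^{-\gamma}$ with $\alpha>0$ and $\gamma\in(1/2,1]$.

\begin{lem}\label{lem:tau}
For a standard learning rate, $\tau_n=b_n^{-1/2}$ for every $n$. In general, the last entry in \eqref{eq:tau} is at most $2\epsilon_n\log(1+\epsilon_n^{-2})$, so that $\tau_n\to0$ whenever $\epsilon_n\to0$.
\end{lem}

The proof is in Appendix~\ref{app:tau}.

\subsection{Stability of the learning process}

Throughout the paper we assume:
\begin{itemize}
\item[B1)] there is a function $\bar k$ with $\tk(y\mid\theta)\le\bar k(y)$ for all $y,\theta$, and $\kappa=\int\bar k(y)\dd y<\infty$.
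\end{itemize}
If $k(\cdot\mid\theta)\le k^*$ for an integrable $k^*$, as in assumption A3) of \citet{FF}, then B1) holds with $\kappa=\int k^*$ for every noise distribution. Define the Hellinger distance $d_H$ and the Le Cam divergence $D$ by
\[
d_H(G,G')^2=\int\bigl(\sqrt{\dd G}-\sqrt{\dd G'}\bigr)^2,\qquad
D(G,G')=\int\frac{(\dd G-\dd G')^2}{\dd G+\dd G'},
\]
and note that $d_H^2\le D$.

\begin{prp}\label{prp:conc}
Under B1), for every $n$, every value of $Y_{1:n}$ and every $z\ge0$,
\[
P_n\Bigl(\sup_{m\ge n}D(G_m,G_n)>16\tau_n^2(\kappa+z)\Bigr)\le e^{-z}.
\]
In particular, $\{E_n\,d_H(G_m,G_n)^{2p}\}^{1/(2p)}\le4\tau_n\sqrt{\kappa+p}$ for all $m\ge n$ and $p\ge1$.
\end{prp}

Appendix~\ref{app:conc} contains the proof. To pass from $G_m$ to the covariance of the updates, set, for bounded measurable $h:\Theta\to\R$,
\[
(\sigma_Gh)(y)=\{G(h\mid y)-G(h)\}\,f^{(Y)}_G(y)^{1/2}.
\]
The inner product $\langle\sigma_Gh,\sigma_Gh'\rangle$ in $L^2(\R^d)$ is the covariance of $G(h\mid Y)$ and $G(h'\mid Y)$ when $Y\sim f_G^{(Y)}$. Hence $\|\sigma_Gh\|_{L^2}\le\|h\|_\infty$.

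\begin{lem}\label{lem:lip}
For all $G,G'$ and bounded measurable $h$,
\[
\|\sigma_Gh-\sigma_{G'}h\|_{L^2}\le6\|h\|_\infty\,d_H(G,G').
\]
\end{lem}

The proof, in Appendix~\ref{app:lip}, needs no bound on likelihood ratios.

\section{Gaussian approximation and uncertainty quantification}\label{sec3}

\subsection{Preliminaries}

Let $I\subset\R^d$ and $\|f\|_I=\sup_{x\in I}|f(x)|$. Our regularity assumption on the kernel is:
\begin{itemize}
\item[B2)] $k(x\mid\theta)=\langle\phi(\theta),u_x\rangle$ for $x\in I$ and $\theta\in\Theta$, where $\phi$ is a measurable map into a separable Hilbert space $\mathcal H$, $|\phi(\theta)|\le M$ and $|u_x|\le1$. Moreover, for some $\nu\ge1$ and all integers $j\ge1$, the set $\{u_x:x\in I\}$ is covered by at most $2^{\nu j}$ closed balls of radius $2^{-j}$.
\end{itemize}

\begin{remark}\label{rem:ex}\rm
Assumption B2) holds in each of the following cases.

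i) $I=\{x\}$ and $k(x\mid\cdot)$ is bounded. Take $\mathcal H=\R$.

ii) $I=[a,b]\subset\R$, and $k(\cdot\mid\theta)$ is bounded and Lipschitz on $I$, uniformly in $\theta$. This is implied by assumption A6) of \citet{FF}. With $c=(1+b-a)^{1/2}$, take $\mathcal H=\R\oplus L^2(I)$, $\phi(\theta)=c\,(k(a\mid\theta),\partial_xk(\cdot\mid\theta))$ and $u_x=(1,\mathbf 1_{[a,x]})/c$. Since $|u_x-u_{x'}|^2=|x-x'|/c^2$, one can take $\nu=2$.

iii) $I=\R^d$, and the functions $(1+|\cdot|^2)k(\cdot\mid\theta)$ are continuous and form a bounded subset of the Sobolev space $\mathcal H=H^s(\R^d)$, for some $s>d/2$. The reproducing kernel $K_x$ of $\mathcal H$ has constant norm and is H\"older continuous in $x$. Hence the vectors $u_x=K_x/\{|K_0|(1+|x|^2)\}$ have polynomial covering numbers. This case includes Gaussian kernels with bounded means and with covariance eigenvalues in a compact subset of $(0,\infty)$. These kernels also satisfy B1).
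\end{remark}

Let $\mathbb G_G$ be the centered Gaussian process with covariance
\[
R_G(x,x')=\bigl\langle\sigma_Gk(x\mid\cdot),\sigma_Gk(x'\mid\cdot)\bigr\rangle .
\]
The limiting covariance in \citet[Theorem~3.3]{FF} is $R_{\tG}$. Under B2), $\mathbb S_n$ and a version of $\mathbb G_G$ have the form $x\mapsto\langle U,u_x\rangle$ with $U$ a random element of $\mathcal H$, so their suprema are measurable. Write
\[
W_{p,I}(\mathbb S_n,\mathbb G_G)=\inf\bigl(E\|\mathbb S_n-\mathbb G_G\|_I^p\bigr)^{1/p},
\]
where the infimum is over couplings of the $P_n$-law of $\mathbb S_n$ with the law of $\mathbb G_G$.

\subsection{A non-asymptotic uniform central limit theorem}

\begin{thm}\label{th:main}
There is an absolute constant $C$ such that, under B1) and B2), for every $n\ge0$, every value of $Y_{1:n}$ and every $p\ge4\nu$,
\[
W_{p,I}(\mathbb S_n,\mathbb G_{G_n})\le CM\sqrt{p(p+\kappa)}\;\tau_n .
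\]
For a standard learning rate, the right-hand side equals $CM\sqrt{p(p+\kappa)}\,b_n^{-1/2}$, where $b_n\sim(2\gamma-1)n^{2\gamma-1}$.
\end{thm}

The proof is given in Appendix~\ref{app:main}. Values $p<4\nu$ are covered by monotonicity in $p$.

Under the conditions of \citet[Theorem~3.3]{FF}, $\epsilon_n\to0$ and their normalizing sequence is equivalent to $b_n$. Also, $P$-a.s., $R_{G_n}\to R_{\tG}$ pointwise, and the laws of $\mathbb G_{G_n}$ are tight on bounded intervals because $E\{\mathbb G_G(x)-\mathbb G_G(x')\}^2\le\sup|\partial_xk|^2|x-x'|^2$. Their theorem therefore follows from Theorem~\ref{th:main} and Remark~\ref{rem:ex}~ii). Their condition $\sum_n\alpha_n^4b_n^2<\infty$ is not needed.

\subsection{Asymptotically exact credible bands}

For $\beta\in(0,1)$, let $q_n$ be the $(1-\beta)$-quantile of $\|\mathbb G_{G_n}\|_I$, and consider the band
\begin{equation}\label{eq:band}
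f^{(X)}_{G_n}(x)\pm b_n^{-1/2}q_n,\qquad x\in I.
\end{equation}
The quantile depends on the data only through $G_n$. It can be simulated without continuing the recursion, since $\mathbb G_G(x)$ is the integral of $\sigma_Gk(x\mid\cdot)$ against a white noise.

\begin{thm}\label{th:band}
Assume B1) and B2), and let $\underline\sigma>0$. There is a constant $C'$, depending only on $(\kappa,M,\nu,\underline\sigma,\beta)$, such that
\[
\Bigl|P_n\Bigl(\bigl\|f^{(X)}_{\tG}-f^{(X)}_{G_n}\bigr\|_I\le b_n^{-1/2}q_n\Bigr)-(1-\beta)\Bigr|\le C'\tau_n\log(1/\tau_n)
\]
whenever $\tau_n\le1/2$ and $\sup_{x\in I}R_{G_n}(x,x)\ge\underline\sigma^2$.
\end{thm}

Appendix~\ref{app:band} contains the proof. Only the largest variance must be bounded below, which allows $I=\R^d$. The choice $I=\{x\}$ gives credible intervals. The band of \citet{FF} replaces $q_n$ by an entropy upper bound, and its level is shown there to be asymptotically at least $1-\beta$.

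\section{Optimality of the rate}\label{sec4}

Fix $x\in\R^d$, put $h=k(x\mid\cdot)$ and $m_G(y)=G(h\mid y)-G(h)$, and define
\begin{gather*}
\dot v_G(\theta)=\int\bigl[2\{h(\theta)-G(h)\}m_G(y)-m_G(y)^2\bigr]\tk(y\mid\theta)\dd y,\\
\Lambda_1(G)=\langle\sigma_Gh,\sigma_G\dot v_G\rangle,\qquad
\Lambda_2(G)=\int m_G(y)^3f_G^{(Y)}(y)\dd y,\qquad
\Lambda=\tfrac32\Lambda_1+c_\gamma\Lambda_2,
\end{gather*}
where $c_1=1/2$ and $c_\gamma=0$ for $\gamma<1$. The term $\Lambda_2$ is the third moment of a single update. The term $\Lambda_1$ measures how the estimate covaries with the variance of its later updates.

\begin{thm}\label{th:lower}
Assume B1) and a standard learning rate. Suppose that $h$ is continuous and bounded by $M$, and that $\tk(y\mid\cdot)$ is continuous and strictly positive for almost every $y$.
\begin{itemize}
\item[i)] Along every data sequence for which $G_n$ converges weakly to some $G^*$,
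\[
b_n^{1/2}E_n\{\mathbb S_n(x)^3\}\to\Lambda(G^*),\qquad
\liminf_{n\to\infty}\ b_n^{1/2}\inf_N W_2(\mathbb S_n(x),N)\ge\frac{|\Lambda(G^*)|}{CM^2}.
\]
Here $C$ is an absolute constant, $W_2$ is the quadratic Wasserstein distance on $\R$, and $N$ ranges over all Gaussian laws.
\item[ii)] Let $\theta_0,\theta_1$ be such that $h(\theta_0)\ne h(\theta_1)$ and the densities $\tk(\cdot\mid\theta_0)$ and $\tk(\cdot\mid\theta_1)$ define different laws. Then $\Lambda((1-\pi)\delta_{\theta_0}+\pi\delta_{\theta_1})\neq0$ for all $\pi$ outside a discrete subset of $(0,1)$.
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{app:lower}. If $x\in I$ and B2) holds, Theorems~\ref{th:main} and~\ref{th:lower} give
\begin{equation}\label{eq:exact}
W_{p,I}(\mathbb S_n,\mathbb G_{G_n})\asymp n^{1/2-\gamma}\qquad\text{for every }p\ge2,
\end{equation}
along every data sequence with $G_n\to G^*$ and $\Lambda(G^*)\ne0$.

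Such sequences arise under ordinary sampling. Take the Gaussian location kernel on a compact interval $\Theta$, a uniform $G_0$ and Laplace noise. The ratios $\tk(y\mid\theta)/\tk(y\mid\theta')$ are then bounded, and the consistency result of \citet[Proposition~4.1]{FF}, based on \citet{MT}, applies. It states that, for any $G^*$ on $\Theta$, $G_n\to G^*$ weakly almost surely when the $Y_i$ are i.i.d.\ with density $f^{(Y)}_{G^*}$. With $G^*$ chosen by part ii), \eqref{eq:exact} holds almost surely.

\section{Discussion}\label{sec5}

The approximation error has the same order, $b_n^{-1/2}$, as the posterior spread. For $\gamma<1$ this is larger than the order $n^{-1/2}$ that independent updates with the same weights would give. The term $\Lambda_1$ shows that the loss comes from the random drift of the conditional variance.

Our results concern the quasi-Bayesian posterior given the data. They hold for i.i.d.\ samples, but they do not assert that \eqref{eq:band} covers a true density with frequency $1-\beta$. We prove optimality only for standard learning rates, and only in Wasserstein distance. In particular, the rate in Theorem~\ref{th:band} may be improvable, since the leading skewness term could cancel on symmetric bands.

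\appendix
\section*{Appendix}
\section{Proofs}

Below, $C$ denotes an absolute constant that may change from line to line. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $|\cdot|$ for the Hilbert norm of a vector or tensor, and $\|\cdot\|$ for the operator norm.

\subsection{Preliminary results}

\subsubsection{A directional transport distance}

Let $p\ge2$. For random elements $U,U'$ of a separable Hilbert space, or for their laws, put
\[
d_p(U,U')=\inf\ \sup_{|u|\le1}\|\langle U-U',u\rangle\|_p,
\]
where the infimum is over couplings. We use four facts.

(a) The triangle inequality holds, by the gluing lemma.

(b) The infimum is attained, and $d_p$ is lower semicontinuous under weak convergence. Indeed, couplings of tight families are tight, and the cost is a supremum of lower semicontinuous functions of the coupling.

(c) If the conditional laws of $U$ and $U'$ given a $\sigma$-algebra are at distance at most $\Delta$, a random variable measurable for that $\sigma$-algebra, then $d_p(U,U')\le\|\Delta\|_p$. To see this, select the conditional couplings measurably and integrate. The Jankov--von Neumann theorem provides the selection, since the relation ``$\pi$ couples $\mu$ and $\mu'$ at cost at most $c$'' is closed.

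(d) Let $(\mu_t)_{t\in[0,1]}$ be a weakly continuous curve of probability measures on a Euclidean space. Suppose that $\partial_t\mu_t+\mathrm{div}(V_t\mu_t)=0$ in the sense of distributions and that $\int_0^1\!\int|V_t|^p\dd\mu_t\dd t<\infty$. The superposition principle \citep[Theorem~8.2.1]{AGS} gives a random absolutely continuous path with $U_t\sim\mu_t$ and $\dot U_t=V_t(U_t)$. By Minkowski's inequality,
\[
d_p(\mu_0,\mu_1)\le\sup_{|u|\le1}\int_0^1\|\langle V_t,u\rangle\|_{L^p(\mu_t)}\dd t .
\]

We also use the Wiener chaos expansion \citep[Chapters~3 and~5]{Jan}. Let $\varphi$ be a nondegenerate $N(0,Q)$ density and
\[
e_x(z)=\varphi(z-x)/\varphi(z)=\exp\bigl(\langle Q^{-1}x,z\rangle-\tfrac12\langle Q^{-1}x,x\rangle\bigr).
\]
Then $\|e_x\|_{L^2(\varphi)}=\exp(|Q^{-1/2}x|^2/2)$. The projection of $e_x$ on the $l$th chaos is $\He_l((Q^{-1/2}x)^{\otimes l})/l!$, where $\He_l$ is a linear map on symmetric tensors of order $l$. By hypercontractivity,
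\begin{equation}\label{eq:hyper}
\|\He_l(T)\|_{L^p(\varphi)}\le p^{l/2}\|\He_l(T)\|_{L^2(\varphi)}=p^{l/2}\sqrt{l!}\,|T|.
\end{equation}

\subsubsection{Replacement of one increment}

\begin{lem}\label{lem:one}
Let $p\ge2$ and $b>0$. Let $\zeta$ be a centered random vector in a Euclidean space, with $|\zeta|\le b$ and covariance $\Gamma$. Let $\eta\sim N(0,Q)$ be independent of $\zeta$, where $Q\succeq8pb^2\Id$ and $\Gamma\preceq\rho Q$. Then
\[
d_p\bigl(\eta+\zeta,N(0,Q+\Gamma)\bigr)\le48\,p\,b\,\rho .
\]
\end{lem}

\begin{proof}
Let $\zeta'\sim N(0,\Gamma)$ be independent of $\eta$, and let $\chi$ stand for either $\zeta$ or $\zeta'$. For every linear function $a$ of $\chi$ and every $l\ge2$,
\begin{equation}\label{eq:mom}
E\bigl(a^2|\chi|^{2(l-1)}\bigr)\le(2l-1)!!\,b^{2(l-1)}Ea^2\le l!\,(2b^2)^{l-1}Ea^2 .
\end{equation}
For $\zeta$ this is immediate. For $\zeta'$, expand $|\chi|^{2(l-1)}$ in coordinates, apply H\"older's inequality to each product of $l$ squared Gaussian variables, and use $\mathrm{tr}\,\Gamma\le b^2$.

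\emph{Step 1: a continuity equation.} The density of $\eta+\chi$ is $f_\chi\varphi$, where $f_\chi(z)=Ee_\chi(z)$. Since $E\chi=0$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
f_\chi(z)\ge\exp\bigl(-\tfrac12E\langle Q^{-1}\chi,\chi\rangle\bigr)\ge\tfrac12\qquad\text{for all }z.
\end{equation}
Put $\chi_s=e^{-sQ^{-1}}\chi$, $v_s=Q^{-1/2}\chi_s$ and
\[
J_\chi(z)=\int_0^\infty E\bigl\{e_{\chi_s}(z)\,Q^{-1}\chi_s\bigr\}\dd s .
\]
This converges as a Bochner integral in $L^2(\varphi)$, because $|\chi_s|\le e^{-s/\|Q\|}|\chi|$, $|v_s|^2\le|\chi|^2/(16b^2)$ and $E\exp\{|\chi|^2/(16b^2)\}<\infty$. We have
\[
\partial_s\varphi(z-\chi_s)=\mathrm{div}_z\{\varphi(z-\chi_s)Q^{-1}\chi_s\}.
\]
Integrating in $s$ and taking expectations gives $\varphi-f_\chi\varphi=\mathrm{div}(J_\chi\varphi)$ in the sense of distributions. Set $J=J_\zeta-J_{\zeta'}$ and $f_t=(1-t)f_{\zeta'}+tf_\zeta$. Then $\mu_t=f_t\varphi$ solves the continuity equation with velocity $V_t=J/f_t$. By \eqref{eq:jensen}, $\|\langle V_t,u\rangle\|_{L^p(\mu_t)}\le2\|\langle J,u\rangle\|_{L^p(\varphi)}$. In view of (d), it is enough to show that
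\begin{equation}\label{eq:goal}
\|\langle J,u\rangle\|_{L^p(\varphi)}\le24\,pb\rho\qquad\text{for }|u|\le1.
\end{equation}

\emph{Step 2: chaos expansion.} Fix $u$ and let $a_s=\langle\chi-\chi_s,u\rangle$, so that $a_0=0$ and $\dot a_s=\langle Q^{-1}\chi_s,u\rangle$. Then
\[
\langle J_\chi,u\rangle=\sum_{l\ge0}\frac{\He_l(T_l)}{l!},\qquad T_l=\int_0^\infty E\bigl(\dot a_s\,v_s^{\otimes l}\bigr)\dd s .
\]
Here $T_0=0$ and $T_1$ depends on $\chi$ only through $\Gamma$. So the terms $l=0,1$ cancel in $J$.

Let $l\ge2$. Since $\dot v_s=-Q^{-1}v_s$, integration by parts gives
\[
T_l=l\ \mathrm{Sym}\int_0^\infty E\bigl\{a_s\,(Q^{-1}v_s)\otimes v_s^{\otimes(l-1)}\bigr\}\dd s,
\]
where the symmetrization $\mathrm{Sym}$ is a contraction. Factor $Q^{-1}v_s=B_sy_s$, with
\[
B_s=Q^{-1/2}e^{-sQ^{-1}/2},\qquad y_s=Q^{-1}e^{-sQ^{-1}/2}\chi .
\]
By the spectral theorem, $\int_0^\infty B_s^2\dd s=\Id$ and $|y_s|\le|\chi|/s$. Let $B_s$ act on the first index of a tensor. For tensors $F_s$ and $T$, we have $\int\langle F_s,B_sT\rangle\dd s\le(\int|F_s|^2\dd s)^{1/2}|T|$, and hence $|\int B_sF_s\dd s|^2\le\int|F_s|^2\dd s$. Therefore
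\[
|T_l|^2\le l^2\int_0^\infty|F_s|^2\dd s,\qquad F_s=E\bigl(a_s\,y_s\otimes v_s^{\otimes(l-1)}\bigr).
\]

\emph{Step 3: bounds on the coefficients.} From $\Gamma\preceq\rho Q$ we get $E(v_sv_s^{\top})\preceq\rho\,\Id$. Hence $|E(\omega v_s)|^2\le\rho E\omega^2$ for every real random variable $\omega$. Apply this to each entry of $a_sy_s\otimes v_s^{\otimes(l-2)}$ and sum. Using $|v_s|^2\le|\chi|^2/(8pb^2)$ and \eqref{eq:mom}, we obtain
\[
|F_s|^2\le\rho E\bigl(a_s^2|y_s|^2|v_s|^{2(l-2)}\bigr)\le2\rho b^2\,l!\,(4p)^{2-l}\,s^{-2}Ea_s^2 .
\]
Moreover, $Ea_s^2\le\rho\langle u,Q(\Id-e^{-sQ^{-1}})^2u\rangle$. A change of variable in each eigenspace of $Q$ gives
\[
\int_0^\infty\frac{Ea_s^2}{s^2}\dd s\le\rho\int_0^\infty\frac{(1-e^{-t})^2}{t^2}\dd t\le2\rho .
\]
Thus $|T_l|\le2lb\rho\sqrt{l!}\,(4p)^{1-l/2}$. By \eqref{eq:hyper},
\[
\sum_{l\ge2}\frac{\|\He_l(T_l)\|_{L^p(\varphi)}}{l!}\le2pb\rho\sum_{l\ge2}l\,2^{2-l}=12\,pb\rho .
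\]
Adding the bounds for $\zeta$ and $\zeta'$ proves \eqref{eq:goal}.
\end{proof}

\subsubsection{Martingales with stable conditional covariances}

Let $w_j>0$ satisfy $\sum_{j\ge1}w_j^2=1$. Put $\epsilon=\sup_jw_j$ and $t_j=\epsilon^2+\sum_{i>j}w_i^2$. Since $w_j^2=t_{j-1}-t_j$ and $t_j\ge t_{j-1}/2$, comparison with integrals over $[\epsilon^2,1+\epsilon^2]$ gives
\begin{equation}\label{eq:sums}
\sum_j\frac{w_j^2}{\sqrt{t_j}}\le2\sqrt2,\qquad\sum_j\frac{w_j^2}{t_j}\le2\log(1+\epsilon^{-2}).
\end{equation}

\begin{prp}\label{prp:mart}
Let $(\xi_j)_{j\ge1}$ be martingale differences in a separable Hilbert space $\mathcal H$, with $|\xi_j|\le1$, for a filtration $(\mathcal F_j)$ with $\mathcal F_0$ trivial. Suppose that
\[
E(\langle\xi_j,u\rangle^2\mid\mathcal F_{j-1})=|A_ju|^2,\qquad u\in\mathcal H,
\]
where the $A_j$ are $\mathcal F_{j-1}$-measurable operators from $\mathcal H$ to a fixed separable Hilbert space. Write $A=A_1$. Let $p\ge2$ and $\delta>0$ satisfy $E\|A_j-A\|^{2p}\le\delta^{2p}$ for all $j$. Then $S=\sum_jw_j\xi_j$ satisfies
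\[
d_p\bigl(S,N(0,A^*A)\bigr)\le C\Bigl(\sqrt p\,\delta+p\epsilon+p\sum_j\frac{w_j^3}{t_j}\Bigr).
\]
\end{prp}

\begin{proof}
The hypotheses are preserved when $\xi_j$ is projected on a finite-dimensional subspace and $A_j$ is restricted to it. By (b), we may therefore assume $\dim\mathcal H<\infty$. Let $\eta$ be an independent standard Gaussian vector, and put
\begin{gather*}
\Sigma=A^*A,\qquad\Sigma_j=A_j^*A_j,\qquad\overline\Sigma=\Sigma+\delta^2\Id,\\
Q_j=t_j\overline\Sigma+8p\epsilon^2\Id,\qquad U_j=\sum_{i\le j}w_i\xi_i+Q_j^{1/2}\eta .
\end{gather*}
The laws of $U_0$ and of $U_\infty=\lim_jU_j$ arise from $N(0,\Sigma)$ and from $S$, respectively, by adding an independent centered Gaussian vector. As $\|\Sigma\|\le1$, its covariance is at most $(2\delta^2+9p\epsilon^2)\Id$ in both cases. So (a) and (b) give
\begin{equation}\label{eq:tele}
d_p(S,N(0,\Sigma))\le C(\sqrt p\,\delta+p\epsilon)+\sum_{j\ge1}d_p(U_j,U_{j-1}).
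\end{equation}

Fix $j$ and let $\omega=1+\|A_j-A\|/\delta$. Then $\|\omega^2\|_p\le4$, and for all $v$,
\begin{equation}\label{eq:dom}
|Av|\le|\overline\Sigma^{1/2}v|,\qquad|A_jv|\le|Av|+(\omega-1)\delta|v|\le\omega|\overline\Sigma^{1/2}v| .
\end{equation}
Condition on $\mathcal F_{j-1}$. We have to compare $w_j\xi_j+Q_j^{1/2}\eta$ with $N(0,Q_{j-1})$. By \eqref{eq:dom}, $w_j^2\Sigma_j\preceq(w_j^2\omega^2/t_j)Q_j$. Lemma~\ref{lem:one}, with $b=w_j$, yields
\begin{equation}\label{eq:step1}
d_p\bigl(w_j\xi_j+Q_j^{1/2}\eta,\ N(0,Q_j+w_j^2\Sigma_j)\bigr)\le48\,p\,\omega^2w_j^3/t_j .
\end{equation}

It remains to compare two Gaussian laws. Write
\[
\Sigma_j-\overline\Sigma=L+L^*,\qquad L=\tfrac12\{(A_j+A)^*(A_j-A)-\delta^2\Id\}.
\]
By \eqref{eq:dom} and $\|\overline\Sigma^{-1/2}\|\le1/\delta$,
\[
\|\overline\Sigma^{-1/2}L\|\le\tfrac12\{(\omega+1)(\omega-1)\delta+\delta\}=\tfrac12\delta\omega^2 .
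\]
For $t\in[0,1]$, let $Q(t)=Q_{j-1}+tw_j^2(L+L^*)$. Then $Q(1)=Q_j+w_j^2\Sigma_j$ and $Q(t)\succeq Q_j\succeq t_j\overline\Sigma$. Solve the linear equation $\dot\eta_t=w_j^2L^*Q(t)^{-1}\eta_t$ with $\eta_0\sim N(0,Q_{j-1})$. The covariance of $\eta_t$ satisfies the same linear differential equation as $Q(t)$, so $\eta_t\sim N(0,Q(t))$. For $|u|\le1$, the centered Gaussian variable $\langle\dot\eta_t,u\rangle$ has standard deviation
\[
w_j^2|Q(t)^{-1/2}Lu|\le\delta\omega^2w_j^2/(2\sqrt{t_j}).
\]
Integrating over $t$,
\begin{equation}\label{eq:step2}
d_p\bigl(N(0,Q_j+w_j^2\Sigma_j),\ N(0,Q_{j-1})\bigr)\le\sqrt p\,\delta\,\omega^2w_j^2/\sqrt{t_j}.
\end{equation}
By \eqref{eq:step1}, \eqref{eq:step2} and (c),
\[
d_p(U_j,U_{j-1})\le C\bigl(pw_j^3/t_j+\sqrt p\,\delta w_j^2/\sqrt{t_j}\bigr).
\]
Insert this in \eqref{eq:tele} and use \eqref{eq:sums}.
\end{proof}

\subsection{Proofs of Section~\ref{sec2}}

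From now on, $w_j=\alpha_{n+j}/r_n$. Then $\epsilon=\epsilon_n$, and the last entry in \eqref{eq:tau} equals $\sum_jw_j^3/t_j$.

\subsubsection{Proof of Lemma~\ref{lem:tau}}\label{app:tau}

The general bound follows from \eqref{eq:sums}. For a standard learning rate,
\[
r_{m-1}^2\ge\int_m^\infty(\alpha+t)^{-2\gamma}\dd t=\frac{(\alpha+m)^{1-2\gamma}}{2\gamma-1}\ge\alpha_m .
\]
Hence $\epsilon_n=\alpha_{n+1}/r_n\le r_n$. For $m>n$ we also have $r_m^2+\epsilon_n^2r_n^2\ge r_{m-1}^2\ge\alpha_m$. So the last entry in \eqref{eq:tau} is at most $r_n^{-1}\sum_{m>n}\alpha_m^2=r_n$. \qed

\subsubsection{Proof of Proposition~\ref{prp:conc}}\label{app:conc}

Let $g_m=\dd G_m/\dd G_n$. By \eqref{eq:newton},
\[
g_m=g_{m-1}(1+\alpha_m\ell_m),\qquad\ell_m(\theta)=\tk(Y_m\mid\theta)/f^{(Y)}_{G_{m-1}}(Y_m)-1 .
\]
By B1), with the middle integral taken over the set where the denominator is positive,
\begin{equation}\label{eq:chi}
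E_{m-1}G_{m-1}(\ell_m^2)\le\int\frac{G_{m-1}(\tk(y\mid\cdot)^2)}{G_{m-1}(\tk(y\mid\cdot))}\dd y\le\kappa .
\end{equation}
Write $D_m=D(G_m,G_n)=G_n(\psi(g_m))$, where $\psi(g)=(g-1)^2/(g+1)=g-3+4/(g+1)$. For $g,g'\ge0$,
\begin{gather*}
-3\le\psi'(g)\le1,\qquad g\psi'(g)^2\le2\psi(g),\\
\psi(g')-\psi(g)-\psi'(g)(g'-g)=\frac{4(g'-g)^2}{(1+g)^2(1+g')}.
\end{gather*}
The second relation follows from $2(g+1)^3-g(g+3)^2=(g-1)^2(g+2)$.

Decompose $D_m-D_{m-1}=L_m+R_m$, where
\[
L_m=\alpha_m\bigl\{G_{m-1}(\psi'(g_{m-1})\mid Y_m)-G_{m-1}(\psi'(g_{m-1}))\bigr\}.
\]
Both $L_m$ and $D_m-D_{m-1}$ are integrals of a $[-3,1]$-valued function against $\alpha_m\{G_{m-1}(\cdot\mid Y_m)-G_{m-1}\}$. Each is therefore at most $4\alpha_m$ in absolute value, and $R_m\le8\alpha_m$. The remainder formula and $4g\le(1+g)^2$ give $0\le R_m\le\alpha_m^2G_{m-1}(\ell_m^2)$. Also $E_{m-1}L_m=0$ and, by Jensen's inequality,
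\[
E_{m-1}L_m^2\le\alpha_m^2G_{m-1}\bigl(\psi'(g_{m-1})^2\bigr)\le2\alpha_m^2D_{m-1}.
\]
Together with \eqref{eq:chi}, these bounds yield
\[
E_{m-1}(D_m-D_{m-1})\le\kappa\alpha_m^2,\qquad
E_{m-1}(D_m-D_{m-1})^2\le4\alpha_m^2D_{m-1}+16\kappa\alpha_m^3 .
\]

Let $s=1/(8\tau_n^2)$. Since $\alpha_m\le\epsilon_nr_n\le\tau_n^2$, we have $s\alpha_m\le1/8$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives
\[
E_{m-1}e^{s(D_m-D_{m-1})}\le\exp\{\alpha_m^2(3s\kappa+4s^2D_{m-1})\}.
\]
Let $T$ be the first $m$ with $D_m>a$. Then $\exp\{sD_{m\wedge T}-(3s\kappa+4s^2a)\sum_{n<i\le m}\alpha_i^2\}$ is a supermartingale that equals $1$ at $m=n$. Since $r_n\le\tau_n$, the maximal inequality gives
\[
P_n(T<\infty)\le\exp(-sa/2+3\kappa/8).
\]
The choice $a=16\tau_n^2(\kappa+z)$ proves the tail bound. The moment bound follows because a standard exponential variable has $L^p$ norm at most $p$. \qed

\subsubsection{Proof of Lemma~\ref{lem:lip}}\label{app:lip}

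Assume $\|h\|_\infty\le1$. Let $s,s'$ be the square roots of the densities of $G,G'$ with respect to $\mu=G+G'$. For $y$ with $\bar k(y)<\infty$, let $\langle\cdot,\cdot\rangle_y$ and $|\cdot|_y$ be the inner product and norm of $L^2(\tk(y\mid\theta)\mu(\dd\theta))$. Then
\[
(\sigma_Gh)(y)=\Phi_y(s)-G(h)|s|_y,\qquad\Phi_y(s)=\frac{\langle hs,s\rangle_y}{|s|_y},\quad\Phi_y(0)=0.
\]
The map $\Phi_y$ is continuous. Away from $0$ its gradient is $2hs/|s|_y-\langle hs,s\rangle_y\,s/|s|_y^3$, which has norm at most $3$. So $\Phi_y$ is $3$-Lipschitz, and
\[
|(\sigma_Gh-\sigma_{G'}h)(y)|\le4|s-s'|_y+|G(h)-G'(h)|\,|s|_y .
\]
To conclude, use $\int|s-s'|_y^2\dd y=d_H(G,G')^2$, $\int|s|_y^2\dd y=1$ and $|G(h)-G'(h)|\le2d_H(G,G')$. \qed

\subsection{Proofs of Section~\ref{sec3}}

\subsubsection{Proof of Theorem~\ref{th:main}}\label{app:main}

Work under $P_n$. For $j\ge1$ and $m=n+j$, define
\[
\xi_j=\frac{G_{m-1}(\phi\mid Y_m)-G_{m-1}(\phi)}{2M}\in\mathcal H,\qquad
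A_ju=\frac{\sigma_{G_{m-1}}\langle\phi,u\rangle}{2M}\in L^2(\R^d).
\]
The $\xi_j$ are martingale differences with $|\xi_j|\le1$ and $E_{m-1}\langle\xi_j,u\rangle^2=\|A_ju\|_{L^2}^2$. Lemma~\ref{lem:lip} gives $\|A_j-A_1\|\le3d_H(G_{m-1},G_n)$. By Proposition~\ref{prp:conc}, Proposition~\ref{prp:mart} applies with $\delta=12\tau_n\sqrt{\kappa+p}$. It provides a coupling of $U=2M\sum_jw_j\xi_j$ with a vector $N\sim N(0,4M^2A_1^*A_1)$ such that
\begin{equation}\label{eq:dir}
\|\langle U-N,u\rangle\|_p\le CM\sqrt{p(p+\kappa)}\,\tau_n|u|\qquad\text{for all }u\in\mathcal H.
\end{equation}
By \eqref{eq:newton}, $U=r_n^{-1}\{\tG(\phi)-G_n(\phi)\}$ almost surely, as one checks on a countable basis. Thus $\mathbb S_n(x)=\langle U,u_x\rangle$ for all $x\in I$, while $x\mapsto\langle N,u_x\rangle$ is a version of $\mathbb G_{G_n}$.

For $j\ge1$, let $\pi_j(x)$ be the center of a ball that contains $u_x$ in the $j$th covering of B2), and let $\pi_0(x)=0$. The set $\mathcal V_j=\{\pi_j(x)-\pi_{j-1}(x):x\in I\}$ has at most $4^{\nu j}$ elements, each of norm at most $3\cdot2^{-j}$. For every $v\in\mathcal H$,
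\begin{equation}\label{eq:chain}
\sup_{x\in I}|\langle v,u_x\rangle|\le\sum_{j\ge1}\max_{u\in\mathcal V_j}|\langle v,u\rangle| .
\end{equation}
Apply this to $v=U-N$. By \eqref{eq:dir},
\[
\bigl(E\|\mathbb S_n-\mathbb G_{G_n}\|_I^p\bigr)^{1/p}\le CM\sqrt{p(p+\kappa)}\,\tau_n\sum_{j\ge1}3\cdot2^{-j}4^{\nu j/p}.
\]
For $p\ge4\nu$, the series is at most $3\sum_j2^{-j/2}<8$. The last assertion of the theorem follows from Lemma~\ref{lem:tau}. \qed

\subsubsection{Proof of Theorem~\ref{th:band}}\label{app:band}

Let $F(t)=\Pr(\|\mathbb G_{G_n}\|_I\le t)$, and let $g$ be a standard Gaussian variable. With $N$ as above, $\langle N,u\rangle$ has standard deviation at most $M|u|$. By the inequality of \citet{Sid}, $\Pr(|g_i|\le c_i\text{ for all }i)\ge\prod_i\Pr(|g_i|\le c_i)$ for centered jointly Gaussian variables $g_i$. Combining this with \eqref{eq:chain} and $\sum_{j\ge1}2^{-j/2}<3$, we get, for $t>0$,
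\begin{align*}
F(t)&\ge\Pr\bigl(|\langle N,u\rangle|\le t2^{-j/2}/3\ \text{ for all }j\ge1,\ u\in\mathcal V_j\bigr)\\
&\ge\prod_{j\ge1}\Pr\Bigl(|g|\le\frac{t2^{j/2}}{9M}\Bigr)^{4^{\nu j}}=:F_0(t).
\end{align*}
The Gaussian tail bound shows that $F_0(t)>0$. The function $F_0$ depends only on $M$ and $\nu$.

Gaussian measures are log-concave \citep{Bor}, so $\log F$ is concave, and hence continuous, on $(0,\infty)$. Let $z_{1-\beta/2}$ be the standard Gaussian quantile and $t_0=\underline\sigma z_{1-\beta/2}/2$. The variance condition gives $q_n\ge2t_0$, and so $F(q_n)=1-\beta$. For $t_0\le t<t'$, concavity and $F\le1$ give
\[
F(t')-F(t)\le\log F(t')-\log F(t)\le K(t'-t),\qquad K=2|\log F_0(t_0/2)|/t_0 .
\]

Use the coupling of Theorem~\ref{th:main} with $p=4\nu+\log(1/\tau_n)$, and put $\Delta=eCM\sqrt{p(p+\kappa)}\,\tau_n$. By Markov's inequality, $\|\mathbb S_n-\mathbb G_{G_n}\|_I>\Delta$ has probability at most $e^{-p}\le\tau_n$. Hence
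\[
F(q_n-\Delta)-\tau_n\le P_n(\|\mathbb S_n\|_I\le q_n)\le F(q_n+\Delta)+\tau_n .
\]
If $\Delta\le t_0$, the error in the level is at most $K\Delta+\tau_n$. Otherwise it is at most $1\le\Delta/t_0$. Since $\tau_n\le1/2$, both bounds are at most $C'\tau_n\log(1/\tau_n)$. \qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

Write $f_G=f_G^{(Y)}$ and $v(G)=\int m_G^2f_G$. Note that $|m_G|\le M$ and $|\dot v_G|\le3M^2$. Constants implied by $O(\cdot)$ depend only on $M$ and $\kappa$.

\subsubsection{Regularity of the coefficients}

For probability measures $G,G'$, put $c=G'(h)-G(h)$ and $d_H=d_H(G,G')$. By Fubini's theorem,
\[
G'(\dot v_G)=\int\{2(m_{G'}+c)m_G-m_G^2\}f_{G'},
\]
and in particular $G(\dot v_G)=v(G)$. Since $\int(m_{G'}+c)^2f_{G'}=v(G')+c^2$, it follows that
\[
v(G')-v(G)-(G'-G)(\dot v_G)=\int(m_{G'}+c-m_G)^2f_{G'}-c^2 .
\]
We have $|c|\le2Md_H$. Lemma~\ref{lem:lip} and $\|f_G^{1/2}-f_{G'}^{1/2}\|_{L^2}\le d_H$ give $\|(m_{G'}-m_G)f_{G'}^{1/2}\|_{L^2}\le7Md_H$. Also $\int|f_G-f_{G'}|\le2d_H$. Therefore
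\begin{equation}\label{eq:taylor}
v(G')=v(G)+(G'-G)(\dot v_G)+O(d_H^2),\qquad\Lambda_2(G')=\Lambda_2(G)+O(d_H).
\end{equation}

Next, $\Lambda_1$ and $\Lambda_2$ are weakly continuous. If $G'\to G$ weakly, then $f_{G'}\to f_G$ and $m_{G'}\to m_G$ almost everywhere. Dominated convergence, with a multiple of $\bar k$ as dominating function, gives $\Lambda_2(G')\to\Lambda_2(G)$. It also shows that $\dot v_{G'}$ and $\overline m_{G'}(\theta)=\int m_{G'}(y)\tk(y\mid\theta)\dd y$ are bounded and continuous in $\theta$, and converge uniformly to $\dot v_G$ and $\overline m_G$. Since $\Lambda_1(G)=G(\overline m_G\dot v_G)$, we get $\Lambda_1(G')\to\Lambda_1(G)$.

\subsubsection{Proof of part i)}

Put $r=r_n=\tau_n$, $G=G_n$, $G^j=G_{n+j}$ and $S_j=r^{-1}(G^j-G)(h)$. This bounded martingale converges to $\mathbb S_n(x)$, and its $j$th increment is at most $Mw_j$ in absolute value. Thus $\|S_j\|_2\le M$, and $\|\mathbb S_n(x)\|_4\le CM$ by Azuma's inequality. Expanding $S_j^3-S_{j-1}^3$ and summing gives
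\begin{equation}\label{eq:third}
E_n\mathbb S_n(x)^3=3\sum_jw_j^2E_n\{S_{j-1}v(G^{j-1})\}+\sum_jw_j^3E_n\Lambda_2(G^{j-1}).
\end{equation}
By Proposition~\ref{prp:conc}, $\|d_H(G^j,G)\|_4=O(r)$ uniformly in $j$. We use \eqref{eq:taylor} with $E_nS_{j-1}=0$ and the Cauchy--Schwarz inequality, then the orthogonality of martingale increments, and finally Lemma~\ref{lem:lip}:
\begin{align*}
E_n\{S_{j-1}v(G^{j-1})\}
&=E_n\{S_{j-1}\,(G^{j-1}-G)(\dot v_G)\}+O(r^2)\\
&=r\sum_{i<j}w_i^2E_n\langle\sigma_{G^{i-1}}h,\sigma_{G^{i-1}}\dot v_G\rangle+O(r^2)\\
&=r\Lambda_1(G)\sum_{i<j}w_i^2+O(r^2).
\end{align*}
Also $E_n\Lambda_2(G^{j-1})=\Lambda_2(G)+O(r)$. Since $\epsilon_n\le\min(r,1)$, we have $\sum_jw_j^3\le r$ and
\[
\sum_jw_j^2\sum_{i<j}w_i^2=\tfrac12\Bigl(1-\sum_jw_j^4\Bigr)=\tfrac12+O(r).
\]
So \eqref{eq:third} becomes
\[
r_n^{-1}E_n\mathbb S_n(x)^3=\tfrac32\Lambda_1(G_n)+\Lambda_2(G_n)\,r_n^{-4}\sum_{m>n}\alpha_m^3+O(r_n).
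\]
Now $r_n^{-4}\sum_{m>n}\alpha_m^3\sim(2\gamma-1)^2(3\gamma-1)^{-1}n^{\gamma-1}$, which tends to $c_\gamma$. The first assertion follows from the weak continuity of $\Lambda_1$ and $\Lambda_2$.

For the second assertion, write $S=\mathbb S_n(x)$ and let $N$ be Gaussian. Since $S$ is centered, centering $N$ does not increase $W_2(S,N)$, so we may assume $EN=0$. If $N$ has standard deviation above $2M$, then $W_2(S,N)\ge M$. Otherwise $\|N\|_4\le CM$, and every coupling satisfies
\[
|ES^3|=|E\{(S-N)(S^2+SN+N^2)\}|\le CM^2\|S-N\|_2 .
\]
Hence $\inf_NW_2(S,N)\ge\min\{M,|ES^3|/(CM^2)\}$, which proves the claim.

\subsubsection{Proof of part ii)}

Let $G_\pi=(1-\pi)\delta_{\theta_0}+\pi\delta_{\theta_1}$ and $f_\pi=f_{G_\pi}$, and put
\[
\Delta=h(\theta_1)-h(\theta_0),\quad q=\tk(\cdot\mid\theta_1)-\tk(\cdot\mid\theta_0),\quad a=\pi(1-\pi),\quad\mathcal I(\pi)=\int\frac{q^2}{f_\pi}>0 .
\]
Primes denote derivatives in $\pi$. We have $|q|\le f_\pi/a$ for $\pi\in(0,1)$, and $|f_\pi|\ge f_{\mathrm{Re}\,\pi}$ for complex $\pi$ with real part in $(0,1)$. Hence $\mathcal I$ is real analytic on $(0,1)$, with
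\[
\mathcal I'=-\int\frac{q^3}{f_\pi^2},\qquad\mathcal I''=2\int\frac{q^4}{f_\pi^3}.
\]
Since $m_{G_\pi}=\Delta aq/f_\pi$, we get
\[
v:=v(G_\pi)=\Delta^2a^2\mathcal I,\qquad\Lambda_2(G_\pi)=-\Delta^3a^3\mathcal I' .
\]
By \eqref{eq:taylor}, $v'=\dot v_{G_\pi}(\theta_1)-\dot v_{G_\pi}(\theta_0)$. On $\{\theta_0,\theta_1\}$, the function $\dot v_{G_\pi}$ therefore differs from $(v'/\Delta)h$ by a constant, and $\Lambda_1(G_\pi)=vv'/\Delta$. Consequently
\[
\Lambda(G_\pi)=\Delta^3\bigl\{\tfrac32a^2\mathcal I\,(a^2\mathcal I)'-c_\gamma a^3\mathcal I'\bigr\}
=3\Delta^3a^3\mathcal I^{3/2}\Bigl(a\mathcal I^{1/2}+\tfrac23c_\gamma\mathcal I^{-1/2}\Bigr)' .
\]
This function is analytic, so it is enough to show that it is not identically zero.

The Cauchy--Schwarz inequality gives $(\mathcal I')^2\le\mathcal I\mathcal I''/2$. Thus
\[
(\mathcal I^{-1/2})''=\tfrac14\mathcal I^{-5/2}\{3(\mathcal I')^2-2\mathcal I\mathcal I''\}\le0 .
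\]
If $\Lambda(G_\pi)$ vanished identically, $a\mathcal I^{1/2}$ would be a constant minus a concave function, and hence convex on $(0,1)$. But $a^2\mathcal I$ is the variance of $G_\pi(\{\theta_1\}\mid Y)$ for $Y\sim f_\pi$. This variable takes values in $[0,1]$ and has mean $\pi$, so $a^2\mathcal I\le a$. Therefore $a\mathcal I^{1/2}$ is positive on $(0,1)$ and tends to zero at both endpoints, which is impossible for a convex function. \qed

\end{document}
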